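# Optimal Depth for Link Prediction using Linear Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many layers a linear Graph Neural Network (GNN) needs to predict links in graphs sampled from a graphon. The guarantee of Chung, Saberi and Austern for their architecture, LG-GNN, spends one layer on each distinct eigenvalue. We show that the worst-case mean squared error of $L$ layers is $\Theta(\min\{1,k/L^3\})$ for rank $k\ge1280L$, $\Theta(L^{-2\alpha(2\alpha+3)/(2\alpha+1)})$ for $\alpha$-Hölder graphons, and $\Theta(L^{-3})$ for positive semidefinite graphons. For block models with $k$ equal communities, estimation to a fixed accuracy takes $\Theta(k^{1/3})$ layers, whereas perfect ranking with a fixed margin takes $\Theta(k^{2/3})$. A linear prediction rule attains the upper bounds, and the lower bounds hold for every rule based on dot products of the embeddings. Our main construction is a graphon in which a constant fraction of pairs have exactly the Erdős–Rényi moments but a different edge probability.

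## 1 Introduction

A GNN predicts a link by embedding its two endpoints and comparing the embeddings. Each layer costs a round of communication over the whole graph, so it is natural to ask how much accuracy a given depth can buy.

We study this question in the graphon model. Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable. The vertices $i\in[n]$ receive independent uniform latent features $\omega_i\in[0,1]$, and each pair is joined independently with probability $\rho W(\omega_i,\omega_j)$, where $\rho\in(0,1]$ controls sparsity.

For this model, Chung, Saberi and Austern (2024) introduced LG-GNN, a linear network with random initial features. Dot products of its embeddings estimate the *moments* $W^{(2)},W^{(3)},\dots$, which are the kernels of the powers of $W$. If $W$ has $m_W$ distinct nonzero eigenvalues, then $W$ is a linear combination of $m_W$ of these moments, so $m_W-1$ layers suffice. The authors interpret $m_W$ as the complexity of the graphon. They also suggest that ranking edges is easier than estimating their probabilities, and they propose learning a general function of all the dot products.

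Our contribution is to find how far this depth requirement can be lowered. The table gives worst-case depths, up to absolute constants, for small $\varepsilon$ and for $\gamma\le1/2$.

| Graphons | Goal | Layers necessary and sufficient |
|---|---|---|
| rank $k$, or $k$ equal communities | mean squared error $\varepsilon$ | $\min\{k,(k/\varepsilon)^{1/3}\}$ |
| $\alpha$-Hölder | mean squared error $\varepsilon$ | $\varepsilon^{-(2\alpha+1)/(2\alpha(2\alpha+3))}$ |
| positive semidefinite | mean squared error $\varepsilon$ | $\varepsilon^{-1/3}$ |
| $k$ equal communities | perfect ranking with margin $\gamma$ | $\min\{k,(k/\gamma)^{2/3}\}$ |

The upper bounds adapt a classical polynomial from the analysis of conjugate gradients. The lower bounds are the main work, and they are built in two steps. We first find rapidly decaying signed weights on $O(L)$ eigenvalues that contribute to $W$ but cancel in every moment the network computes. We then construct eigenfunctions that produce exactly these weights at a constant fraction of all pairs, while keeping the graphon bounded and of low rank, or smooth.

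Two aspects of the results deserve emphasis. First, the cancellation is exact, so replacing the linear prediction rule by an arbitrary function of the dot products improves no entry of the table beyond a constant. Second, when difficulty is measured by depth, perfect ranking is the harder task: for general block models it needs the square of the number of layers that estimation needs.

### 1.1 Organization of the Paper

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the depth bounds, and Section 5 gives their counterparts on finite graphs. Section 6 describes the example behind the lower bounds. The proofs are in the appendices.

## 2 Related Works

The closest work is Chung et al. (2024). For $L<m_W-1$ they bound the approximation error through interpolation coefficients, which grow with the inverse eigenvalues and require $m_W<\infty$. Their Proposition 6.1 exhibits a two-community model on which the single dot product of the last layer fails to identify the edge probability. We use the same principle, that of two pairs which look alike, but we must make all dot products of all layers agree at once.

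Other works study depth for different tasks. Magner et al. (2019) consider distinguishing graphons, and Baranwal (2026) considers node classification on sparse block models. Flora et al. (2026) give two $n$-vertex graphs that walk encodings of length $\Omega(n)$ cannot separate. Their example relies on isomorphic neighborhoods, whereas our dense random graphs have diameter two. Chebyshev filters entered GNNs through Defferrard et al. (2016), and Ravi (2026) combines polynomial filters with deflation to bound depth on power grids.

Our upper bounds come from numerical linear algebra. Placing roots at the large eigenvalues and using a Chebyshev polynomial on the rest is the method of Axelsson and Lindskog (1986). It yields cube-root iteration counts in Spielman and Woo (2009), and related ideas do so for low-rank approximation (Bakshi et al., 2022; Bakshi and Narayanan, 2023). Velikanov and Yarotsky (2022) prove tight conjugate gradient rates for power-law spectra. Hard spectra built from Chebyshev nodes or matched moments are also standard (Bakshi and Narayanan, 2023; Chewi et al., 2023).

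Those lower bounds design a spectrum and leave the eigenvectors arbitrary or uniformly random. In our problem the kernel must be bounded at every point, and a nonlinear rule sees the exact moments of each individual pair. The eigenfunctions therefore have to be designed as well. Among our tools are the Jackson kernel and Schur's device of completing a family of functions to an orthonormal one on a larger set (see Kashin and Saakyan, 1989).

## 3 Notation and Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We make no attempt to optimize them. Throughout, $L\ge1$.

### 3.1 Assumptions

We identify a kernel with its integral operator. The eigenvalues $|\mu_1|\ge|\mu_2|\ge\cdots$ of a graphon satisfy $\sum_s\mu_s^2\le1$. We consider four classes.

- $W$ has *rank at most $k$* if $W(x,y)=\sum_{s\le k}\mu_s\phi_s(x)\phi_s(y)$ for all $x,y$.
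- $W$ is a *$k$-block model* if it is constant on each square of the grid of mesh $1/k$. Such a graphon has rank at most $k$.
- $W$ is *$\alpha$-Hölder*, for $0<\alpha\le1$, if $|W(x,y)-W(x',y')|\le|x-x'|^\alpha+|y-y'|^\alpha$.
- $W$ is *positive semidefinite* if all $\mu_s\ge0$.

Our examples take values in $[1/4,3/4]$ and are Hölder or piecewise constant. They therefore satisfy the assumptions that Chung et al. (2024) place on the graphon.

### 3.2 Graph Neural Networks

Let $A=(a_{ij})$ be the adjacency matrix, and let $Z$ have independent rows $Z_i\sim\mathcal N(0,I_d/d)$. An $L$-layer LG-GNN computes
$$\lambda_i^0=\frac1{\sqrt{n-1}}\sum_ja_{ij}Z_j,\qquad \lambda_i^\ell=\lambda_i^{\ell-1}+\frac1{n-1}\sum_ja_{ij}\lambda_j^{\ell-1}\quad(1\le\ell\le L).$$
By induction, $\lambda_i^\ell=\sum_{a\le\ell}\binom\ell a y_i^a$, where $y_i^a=(n-1)^{-a-1/2}(A^{a+1}Z)_i$. The moment estimators and the prediction rule of Chung et al. are
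$$\hat q_{ij}^{(t+1)}=\langle y_i^{t-1},y_j^0\rangle=\frac{(A^tZZ^\top A)_{ij}}{(n-1)^t},\qquad \hat p_{ij}=\sum_{t=1}^{L+1}\beta_t\hat q_{ij}^{(t+1)}.\tag{1}$$

### 3.3 Link Prediction

Set $W^{(1)}=W$ and $W^{(t+1)}(x,y)=\int W^{(t)}(x,u)W(u,y)\,du$. The smallest population risk of rule (1) is
$$R_L(W)=\min_\beta\Big\|W-\sum_{t=1}^{L+1}\beta_tW^{(t+1)}\Big\|_{L^2}^2 .$$
This is the approximation term in the main theorem of Chung et al. when the search space is large enough.

A more general rule may read the whole Gram matrix $\Gamma_{ij}$ of $\lambda_i^0,\dots,\lambda_i^L,\lambda_j^0,\dots,\lambda_j^L$. Appendix D shows that on dense graphs its limit is a linear function of the following quantity.

**Definition 3.1.** The *profile* $\Pi_L(x,y)$ consists of the degrees $\int W(x,u)\,du$ and $\int W(y,u)\,du$, together with
$$W^{(t)}(x,y),\quad W^{(t)}(x,x),\quad W^{(t)}(y,y),\qquad 2\le t\le2L+2.$$
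We set $R_L^*(W)=\inf_f\|W-f\circ\Pi_L\|_{L^2}^2$, where the infimum is over all measurable $f$.

The function $f$ may depend on $W$, and $R_L^*(W)\le R_L(W)$.

**Definition 3.2.** A score $F:[0,1]^2\to\mathbb R$ *ranks $W$ with margin $\gamma$* if $F(x,y)>F(x',y')$ whenever $W(x,y)\ge W(x',y')+\gamma$.

For a symmetric block model with parameters $p>q$ and $\gamma=p-q$, this is the population form of the perfect ranking studied by Chung et al.

## 4 Main Results

### 4.1 Edge Prediction from a Limited Number of Moments

Each part of the main theorem pairs an upper bound for the linear rule with a lower bound for all rules.

**Theorem 4.1 (Main Theorem).**

(a) Every graphon of rank at most $k$ has $R_L(W)\le\min\{1,64k/L^3\}$. If $L\le k/1280$, then some $k$-block model has $R_L^*(W)\ge c\min\{1,k/L^3\}$.

(b) Let $\nu=2\alpha(2\alpha+3)/(2\alpha+1)$. Every $\alpha$-Hölder graphon has $R_L(W)\le CL^{-\nu}$, and some $\alpha$-Hölder graphon has $R_L^*(W)\ge cL^{-\nu}$.

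(c) Every positive semidefinite graphon has $R_L(W)\le64/L^3$, and some positive semidefinite graphon has $R_L^*(W)\ge c/L^3$.

The hard graphons depend on $L$. The restriction in (a) can be relaxed only by a constant factor, because $R_L=0$ once $L\ge k-1$.

Parts (b) and (c) allow $m_W=\infty$. For Lipschitz graphons the rate is $L^{-10/3}$, whereas the usual bound for keeping the top $L$ eigenvalues is $L^{-2}$. The upper bound in (b) extends to Hölder-by-parts graphons, with a constant depending on the partition and the Hölder constant.

### 4.2 Preserving Ranking in Link Prediction

Chung et al. rank symmetric block models at constant depth, since these have only two distinct nonzero eigenvalues. General block models behave differently.

**Theorem 4.2.** Let $0<\gamma\le1/2$.

(a) If $L>(16k/\gamma)^{2/3}$ or $L\ge k-1$, then every $k$-block model is ranked with margin $\gamma$ by some score $\sum_{t=1}^{L+1}\beta_tW^{(t+1)}$.

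(b) If $L\le c\min\{k,(k/\gamma)^{2/3}\}$, then there is a $k$-block model that no score $f\circ\Pi_L$ ranks with margin $\gamma$.

For $\gamma=1/2$, the model in (b) has a few blocks of probability $3/4$ and a few of probability $1/4$, and all other probabilities lie in $[0.49,0.51]$. Its most likely edges and its least likely edges have identical profiles.

## 5 Performance on Finite Graphs

The lower bounds on $R_L^*$ persist when the prediction rule is trained, even on dense graphs and with arbitrarily large width.

**Proposition 5.1.** Fix $W$, $L$ and $\Lambda$. Let $\rho=1$ and $d=d_n\to\infty$. Let $f_n$ be any $\Lambda$-Lipschitz function, possibly depending on $A$, $Z$ and the latent features. Then
$$\frac1{n(n-1)}\sum_{i\ne j}\big(f_n(\Gamma_{ij})-W(\omega_i,\omega_j)\big)^2\ge R_L^*(W)-o_{\mathbb P}(1).$$

The polynomials behind our upper bounds have very large coefficients, which might suggest that they need very large graphs. This is avoided by placing their roots at the eigenvalues of the observed graph.

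**Proposition 5.2.** Let $W$ have rank at most $k$, and let $n\rho\ge\log n$. There are coefficients $\beta$, computed from $\rho$ and the eigenvalues of $A$, such that with probability at least $1-1/n$ rule (1) satisfies
$$\mathbb E_Z\,\frac1{n^2\rho^2}\sum_{i\ne j}\big(\hat p_{ij}-\rho W(\omega_i,\omega_j)\big)^2\le C\left[\frac k{L^3}+\Big(k+\frac{L^6}{n\rho^2}\Big)\Big(\frac1{n\rho}+\frac1{d\rho}\Big)\right].$$

No inverse eigenvalue appears in this bound. For $\rho=1$, it gives error $O(\varepsilon)$ with $L=\lceil(k/\varepsilon)^{1/3}\rceil$ as soon as $n,d\ge k\varepsilon^{-3/2}$.

## 6 Identifiability and the Limits of Moment Information

The constant graphon $1/2$ has moments $2^{-t}$. The following example imitates it on a constant fraction of pairs.

**Proposition 6.1.** For every $L$ there is a $1280L^3$-block model $W$ with $m_W\le40L$ and $R_L^*(W)\ge c$. On a set of pairs of measure at least $1/256$, it satisfies
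$$W^{(t)}(x,y)=2^{-t}\quad(2\le t\le2L+2),\qquad |W(x,y)-\tfrac12|\ge c.$$

Thus, as a function of $m_W$ alone, the depth of Chung et al. is optimal up to a constant factor, even for constant error. By Theorem 4.1(a), any such example must have rank $\Omega(L^3)$, so it needs eigenvalues of high multiplicity.

We now explain the construction. We use eigenvalues $\pm\sigma_s$ with $\sigma_s\asymp s/\sqrt k$ for $s\le N\asymp L$. To hide a constant amount of probability at many pairs, the smallest eigenvalues need multiplicity of order $k$. The largest can have only bounded multiplicity when $k\asymp L^3$, because $\sum_s\mu_s^2\le1$. Exact cancellation nevertheless requires all these spectral projections to be proportional to one another on a common large set of pairs.

We reconcile these demands with matrices whose nonzero singular values are all equal and whose entries are mostly equal. We place them at well-separated resolutions and discard their exceptional entries by a union bound.

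The lower bounds concern linear message passing followed by a function of dot products. They make no claim about nonlinear layers, or about prediction rules that contain a trained $d\times d$ matrix.

## A Proofs of the Upper Bounds

**Lemma A.1.** Let $T$ be a compact self-adjoint operator with at most $K$ eigenvalues of modulus greater than $a>0$. Put $\tau=a/(2K+1)$. There is an even polynomial $r$ of degree at most $4K$, with $r(0)=1$, such that every eigenvalue $z$ of $T$ satisfies
$$|r(z)|\le1,\qquad |zr(z)|\le\tau,\qquad |1-r(z)|\le z^2/\tau^2.$$

*Proof.* Define an even polynomial $r_0$ of degree $2K$ by
$$r_0(a\sin\varphi)=\frac{\sin((2K+1)\varphi)}{(2K+1)\sin\varphi}=\frac1{2K+1}\sum_{|j|\le K}\cos2j\varphi.$$
For $|z|\le a$, these two expressions give $|zr_0(z)|\le\tau$ and $|r_0(z)|\le1$. Since $1-\cos2j\varphi\le2j^2\sin^2\varphi$, we also have $0\le1-r_0(z)\le2K^2z^2/a^2$.

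Let $r_1(z)=\prod(1-z^2/\mu^2)$, where the product is over the eigenvalues with $|\mu|>a$. For $|z|\le a$ we have $0\le r_1(z)\le1$ and $1-r_1(z)\le Kz^2/a^2$. As $2K^2+K\le(2K+1)^2$, the polynomial $r=r_0r_1$ satisfies all three bounds on $[-a,a]$. At the remaining eigenvalues $r$ vanishes and $|z|>\tau$, so the bounds hold there too. ∎

In this appendix, take $K=\lfloor(L+1)/4\rfloor$. Then $4K\le L+1$ and $L/4\le K+1\le2K+1\le L$. If $r(0)=1$ and $\deg r\le L+1$, then $z-zr(z)$ has the form $\sum_{t=1}^{L+1}\beta_tz^{t+1}$. The error of the corresponding rule is the kernel of $Wr(W)$, and hence
$$R_L(W)\le\sum_s\mu_s^2r(\mu_s)^2.\tag{2}$$

*Proof of the upper bound in Theorem 4.1(a).* At most $K$ eigenvalues exceed $a=(K+1)^{-1/2}$ in modulus. Lemma A.1 therefore gives
$$\|Wr(W)\|_{\rm op}\le(K+1)^{-3/2}\le8L^{-3/2}.\tag{3}$$
The sum in (2) has at most $k$ nonzero terms, and it is at most $1$. ∎

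*Proof of the upper bound in Theorem 4.1(b).* Replacing $W$ by a constant on each square of mesh $1/j$ gives a kernel of rank at most $j$ with uniform error at most $2j^{-\alpha}$. Spectral truncation is the best rank-$j$ approximation in $L^2$, so $\sum_{s>j}\mu_s^2\le4j^{-2\alpha}$. By monotonicity, $\mu_j^2\le Cj^{-2\alpha-1}$.

Apply Lemma A.1 with $a=C(K+1)^{-\alpha-1/2}$, so that $\tau^2\le CL^{-2\alpha-3}$. By (2),
$$R_L(W)\le j\tau^2+4j^{-2\alpha}.$$
Now take $j=\lceil L^{(2\alpha+3)/(2\alpha+1)}\rceil$. For a Hölder-by-parts graphon, add the endpoints of the parts to the grid. ∎

*Proof of the upper bound in Theorem 4.1(c).* The compression of $W$ to the step functions on a dyadic grid has trace at most $1$. Refining the grid gives $\sum_s\mu_s\le1$.

Apply Lemma A.1 to $W^{1/2}$ with $a=(K+1)^{-1/2}$, and write the resulting even polynomial as $\tilde r(z^2)$. Then $\mu_s\tilde r(\mu_s)^2\le(K+1)^{-3}$. Using $\tilde r$ in (2) gives $R_L(W)\le64L^{-3}\sum_s\mu_s$. ∎

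*Proof of Theorem 4.2(a).* A $k$-block kernel has all entries bounded by $k$ times its operator norm. By (3), the uniform error is at most $8kL^{-3/2}$, which is less than $\gamma/2$ when $L>(16k/\gamma)^{2/3}$. If $L\ge k-1$, the choice $r(z)=\prod_{\mu_s\ne0}(1-z/\mu_s)$ gives zero error. ∎

## B Kernels with Prescribed Spectral Weights

The goal of this appendix is Proposition B.5. We use the convention $\operatorname{sgn}0=1$.

### B.1 Weights that Cancel

**Lemma B.1.** Let $N$ be the power of two in $[10L,20L)$, and let $C_0=2\cdot20^{18}$. There are numbers $z_s\in[s,2s]$ and $w_s$, for $1\le s\le N$, such that
$$|w_s|\le C_0s^{-18},\qquad\sum_sw_s=1,\qquad\sum_sw_sz_s^{2t}=0\quad(1\le t\le L).$$

*Proof.* Put $\varphi_s=\pi s/N$ and $z_s=N\sin(\varphi_s/2)$, which lies in $[s,2s]$. The Jackson kernel
$$F(\varphi)=\Big(\frac{\sin(L\varphi/2)}{L\sin(\varphi/2)}\Big)^{18}$$
is an even trigonometric polynomial of degree $9(L-1)$. It satisfies $F(0)=1$ and $F(\varphi_s)\le(N/(Lz_s))^{18}\le(20/s)^{18}$.

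The sum $\sum_{s=-N+1}^N(-1)^se^{ij\varphi_s}$ vanishes for every integer $|j|<N$. For $0\le t\le L$, the polynomial $F(\varphi)\sin^{2t}(\varphi/2)$ has degree less than $N$, so its alternating sum over these nodes is zero. The term $s=0$ equals $1$ if $t=0$, and equals $0$ otherwise. Pairing $s$ with $-s$ proves the lemma, with $w_s=2(-1)^{s-1}F(\varphi_s)$ for $s<N$ and $w_N=-F(\varphi_N)$. ∎

### B.2 Two Matrix Constructions

The first lemma prescribes the spectral weights of one entry of a matrix while keeping the other entries small.

**Lemma B.2.** Let $N$ be a power of two and let $\sum_{s\le N}|b_s|\le1$. There are orthonormal families $(e_s)_{s\le N}$ and $(f_s)_{s\le N}$ in $\mathbb R^{\{0,\dots,N\}}$ with $e_s(0)f_s(0)=b_s$ and the following property. For any $\sigma\in\mathbb R^N$, put
$$Y=\sum_s\sigma_se_sf_s^\top,\qquad\zeta^2=\sum_s\sigma_s^2|b_s|.$$
Then the entries in row $0$ and column $0$ of $Y$ have modulus at most $\zeta$. All other entries have modulus at most $N^{-1/2}\max_s|\sigma_s|+2\zeta$.

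*Proof.* Let $\theta_s=\sqrt{|b_s|}$ and $Q=(I-\theta\theta^\top)^{1/2}$. Then $Q=I-\xi\theta\theta^\top$ for some $\xi\in[0,1]$. Let $H$ be an orthogonal Hadamard matrix, with entries $\pm N^{-1/2}$. The matrices
$$E=\begin{pmatrix}\theta^\top\\HQ\end{pmatrix},\qquad F=\begin{pmatrix}\theta^\top\\Q\end{pmatrix}$$
have orthonormal columns. Let $e_s$ be column $s$ of $E$, and let $f_s$ be $\operatorname{sgn}(b_s)$ times column $s$ of $F$.

With $\Sigma=\operatorname{diag}(\operatorname{sgn}(b_s)\sigma_s)$, we have $Y=E\Sigma F^\top$. Row $0$ and column $0$ both have Euclidean norm $\|\Sigma\theta\|=\zeta$. The remaining block is $HQ\Sigma Q$, and
$$\|Q\Sigma Q-\Sigma\|_{\rm op}\le\|(Q-I)\Sigma\|_{\rm op}+\|\Sigma(Q-I)\|_{\rm op}\le2\zeta.$$
Finally, the entries of $H\Sigma$ have modulus at most $N^{-1/2}\max_s|\sigma_s|$. ∎

The second lemma gives a partial isometry, that is, a matrix with $gg^\top g=g$, whose entries are mostly equal.

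**Lemma B.3.** Let $S\ge2$ be a power of two and let $m=S^j$ with $j\ge1$. There is an $m\times m$ partial isometry $g$ with entries of modulus at most $m^{-1/2}$, such that at least a fraction $1-2/S$ of the entries equal $1/((S-1)\sqrt m)$.

*Proof.* Index the rows and columns by $\mathbb F_S^j$. Let $\chi:\mathbb F_S\to\{\pm1\}$ be a nontrivial additive character. The matrix $H(a,a')=m^{-1/2}\chi(\langle a,a'\rangle)$ is orthogonal. Let $Q$ be the average of the permutation matrices $a\mapsto ua$ over $u\in\mathbb F_S^\times$. This is an orthogonal projection, so $g=-HQ$ is a partial isometry. Summing the character gives
$$g(a,a')=\frac{1-S\,\mathbf 1\{\langle a,a'\rangle=0\}}{(S-1)\sqrt m}.$$
A uniformly random pair has $\langle a,a'\rangle=0$ with probability at most $1/m+1/S\le2/S$. ∎

### B.3 Orthonormal Functions with a Common Plateau

We carry out the construction in two versions at once. Let $m$ be a power of two.

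- In the *step version*, an *$m$-grid function* is constant on every interval $[i/m,(i+1)/m)$.
- In the *continuous version*, it is continuous, affine on these intervals, and zero at $0$ and $1$.

An *$m$-grid kernel* is a finite sum of products $f(x)f'(y)$ of $m$-grid functions. Operator identities between grid kernels hold pointwise.

In both versions $\|f\|_\infty^2\le4m\|f\|_2^2$. Indeed, an affine function with endpoint values $p,q$ has mean square $(p^2+pq+q^2)/3\ge p^2/4$. Applying this bound to $f=\sum_s\psi_s(x)\psi_s$ shows that any orthonormal family of $m$-grid functions satisfies
$$\sum_s\psi_s(x)^2\le4m.\tag{4}$$

**Lemma B.4.** Let $S\ge16$ be a power of two. Let $\theta\in\mathbb R^I$, where $|I|\le S$ and $\|\theta\|\le1/S$. There are orthonormal $S^2$-grid functions $(\psi_s)_{s\in I}$, orthogonal to all affine functions, such that $\psi_s=\theta_s$ on the plateau $J=[1/S,1-1/S)$.

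*Proof.* Let $\mathcal V$ be the space of $S^2$-grid functions orthogonal to the affine functions. The subspace $\mathcal V_0$ of those vanishing on $J$ has dimension at least $2(S-1)-2\ge S$. Choose an orthonormal family $\phi=(\phi_s)_{s\in I}$ in $\mathcal V_0$.

Next take grid functions $f_1,f_2$ with values in $[0,1]$, symmetric about $1/2$, such that $f_1=1$ on $J$, $f_2=0$ on $J$, and $\int f_2=1/S$. For $f_2$ one can use two hats, or two steps of height $1/2$. The function $f=f_1-S(\int f_1)f_2$ is symmetric and has mean zero, so it lies in $\mathcal V$. It equals $1$ on $J$ and satisfies $|f|\le S$.

Let $\phi_*$ be the normalized component of $f$ orthogonal to $\mathcal V_0$. On $J$ it equals a constant $\kappa\ge1/S$. Put $\vartheta=\theta/\kappa$, so that $\|\vartheta\|\le1$, and set
$$\psi=\vartheta\,\phi_*+(\mathrm{Id}-\vartheta\vartheta^\top)^{1/2}\phi.$$
The Gram matrix of this family is the identity, and $\psi=\theta$ on $J$. ∎

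### B.4 Combining the Resolutions

**Proposition B.5.** Let $N$ and $k$ be powers of two, and let $|b_s|\le2^{-31}s^{-18}$ for $s\le N$. In either version there are grid kernels $P_1,\dots,P_N$ and a set $\Omega\subset[0,1]^2$ of measure at least $1/32$ with the following properties.

(i) $P_sP_s^*P_s=P_s$, and $P_s^*P_{s'}=P_sP_{s'}^*=0$ for $s\ne s'$.

(ii) $P_s(x,y)=\sqrt k\,b_s$ for all $s$ and all $(x,y)\in\Omega$.

(iii) If $0\le\sigma_s\le2\tau s$, then $\sum_s\sigma_sP_s$ is the sum of a $k$-grid kernel bounded by $C\tau\sqrt k$ and an $8N$-grid kernel bounded by $C\tau N^{3/2}$.

(iv) If $0\le\sigma_s\le4\tau s^2$, then $\sum_s\sigma_sP_sP_s^*$ and $\sum_s\sigma_sP_s^*P_s$ are bounded by $C\tau(k+N^3)$.

*Proof.* Let $S_0=16$ and $S_{\ell+1}=S_\ell^2$. The *level* of an index $s$ is the least $\ell$ with $s\le S_\ell$. At that level, $S_\ell\le16s^2$. Let $I_\ell$ be the set of indices of level $\ell$.

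Call a level *fine* if $S_\ell^9\le k$, and let $I_*$ collect the indices whose level is not fine. Put $D=[1/4,1/2)$.

**Step 1: the fine levels.** Fix a fine level and write $S=S_\ell$. Let $m_\ell$ be the largest power of $S$ not exceeding $k/S^8$. Then $m_\ell\ge S$ and $m_\ell>k/S^9$. For $s\in I_\ell$, define $\theta_s\ge0$ by
$$\theta_s^2=\tfrac14(S-1)\sqrt{k/m_\ell}\,|b_s|.$$
Since $S\le16s^2$, we have
$$S^2\|\theta\|^2\le\sum_{s\in I_\ell}S^{15/2}|b_s|\le\tfrac12\sum_ss^{-3}\le1.$$
Lemma B.4 therefore supplies functions $\psi_s$.

Divide $D$ into $m_\ell$ equal cells. Let $\psi_{s,a}$ be the copy of $\psi_s$ on cell $a$, multiplied by $2\sqrt{m_\ell}$ so that it has unit norm. With $g$ from Lemma B.3, define
$$P_s(x,y)=\operatorname{sgn}(b_s)\sum_{a,a'}g(a,a')\psi_{s,a}(x)\psi_{s,a'}(y).$$

Suppose that $x$ and $y$ lie in the plateaus of their cells, and that the corresponding entry of $g$ takes its common value. Then, for every $s\in I_\ell$,
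$$P_s(x,y)=\operatorname{sgn}(b_s)\frac{4m_\ell\theta_s^2}{(S-1)\sqrt{m_\ell}}=\sqrt k\,b_s.$$
These conditions exclude at most a fraction $6/S_\ell$ of $D^2$. Let $\Omega$ be the part of $D^2$ that no fine level excludes. As $\sum_\ell6/S_\ell<1/2$, its measure is at least $1/32$.

**Step 2: the remaining indices.** Let $\chi_0$ be a unit-norm $4$-grid function that is bounded by $2$, vanishes on $[3/4,1]$, and equals a constant $\kappa\in[1,2]$ on $D$. A normalized indicator or trapezoid will do. Let $\chi_1,\dots,\chi_N$ be normalized indicators or hats on $N$ equal intervals partitioning $[3/4,1)$. All the $\chi_i$ are $8N$-grid functions bounded by $4\sqrt N$, and at most one of them is nonzero at any point.

For $s\in I_*$ we have $\sqrt k\le(16s^2)^{9/2}=2^{18}s^9$. Hence $b_s^*=\sqrt k\,b_s/\kappa^2$ satisfies $|b_s^*|\le2^{-13}s^{-9}$. Set $b_s^*=0$ outside $I_*$ and apply Lemma B.2 to $b^*$. For $s\in I_*$, define
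$$P_s(x,y)=\sum_{i,j=0}^Ne_s(i)f_s(j)\chi_i(x)\chi_j(y).\tag{5}$$
On $D^2$ this equals $\kappa^2b_s^*=\sqrt k\,b_s$. This completes the proof of (ii).

**Step 3: orthogonality.** Within one fine level, the functions $\psi_{s,a}$ are orthonormal. If $\ell'>\ell$ are both fine, then
$$m_{\ell'}S_{\ell'}^2\le k/S_{\ell'}^6\le k/S_\ell^{12}\le m_\ell.$$
These numbers are powers of two, so every function of level $\ell'$ is affine on each cell of level $\ell$. By Lemma B.4, the two levels are orthogonal. The $\chi_i$ are constant on $D$, so they are orthogonal to every fine level.

Thus the $\psi_{s,a}$ and the $\chi_i$ together form an orthonormal family. Property (i) follows because $g$ is a partial isometry and the families $(e_s)$ and $(f_s)$ are orthonormal.

**Step 4: pointwise bounds.** We first prove (iii). A fine level contributes a $k$-grid kernel, because $4m_\ell S_\ell^2\le k$. By (4) and the Cauchy–Schwarz inequality, this kernel is bounded by
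$$2\tau S_\ell\cdot m_\ell^{-1/2}\cdot4m_\ell\cdot4S_\ell^2\le32\tau\sqrt k/S_\ell.$$
These bounds sum to at most $C\tau\sqrt k$.

For the indices in $I_*$, use Lemma B.2 with $\sigma$ set to zero elsewhere. Then $\zeta^2\le2^{-11}\tau^2\sum_ss^{-7}\le\tau^2$. Their contribution is therefore bounded by $16N(2\tau\sqrt N+2\tau)\le64\tau N^{3/2}$.

In (iv), the matrix $g$ is replaced by $gg^\top$ or $g^\top g$, whose entries have modulus at most $1$. A fine level then contributes at most
$$4\tau S_\ell^2\cdot4m_\ell\cdot4S_\ell^2\le64\tau k/S_\ell^4.$$
The matrices $\sum_{s\in I_*}\sigma_se_se_s^\top$ and $\sum_{s\in I_*}\sigma_sf_sf_s^\top$ have operator norm at most $4\tau N^2$. Hence $I_*$ contributes at most $64\tau N^3$. ∎

## C Proofs of the Lower Bounds

### C.1 From Kernels to Graphons

Let $V$ be a symmetric kernel on $[0,2)^2$ with $|V|\le1/4$, and let $h\in[1/8,1/4]$. Each $u\in[0,2)$ has two copies, $u^+=hu$ and $u^-=2h+hu$. For signs $\epsilon,\epsilon'$, define
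$$U(u^\epsilon,v^{\epsilon'})=\epsilon\epsilon'V(u,v),$$
and set $U=0$ when either argument is at least $4h$. We call $W=1/2+U$ the *mirror graphon* of $V$.

A pair $(u,v)$ is *hidden* if $V^{(t)}(u,v)=0$ for all $2\le t\le2L+2$.

**Lemma C.1.** If $(u,v)$ is hidden, then the four pairs $(u^\pm,v^\pm)$ have the same profile. At these pairs $W^{(t)}=2^{-t}$ for $2\le t\le2L+2$. If $V=\gamma$ on a set of hidden pairs of measure at least $1/16$, then $R_L^*(W)\ge\gamma^2/256$.

*Proof.* The rows of $U$ integrate to zero. Hence every degree equals $1/2$, and induction on $t$ gives
$$W^{(t)}(u^\epsilon,v^{\epsilon'})=2^{-t}+\epsilon\epsilon'(2h)^{t-1}V^{(t)}(u,v).$$
In particular, the diagonal moments do not depend on the sign. This proves the first two claims.

A function of the profile is constant on the four pairs, while $W$ takes each of the values $1/2\pm\gamma$ twice. Its average squared error on them is therefore at least $\gamma^2$. Such pairs have total measure at least $4h^2/16\ge1/256$. ∎

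We write kernels on $[0,2)^2$ as $2\times2$ arrays of kernels on $[0,1)^2$. Take $N,z_s,w_s$ from Lemma B.1, and let $c_1=2^{-31}/C_0$. For a scale $\tau>0$, put
$$b_s=c_1w_s/z_s,\qquad\sigma_s=\tau z_s.\tag{6}$$
Apply Proposition B.5 with a power of two $k'$ in place of $k$, and set
$$B=\sum_s\sigma_sP_s,\qquad V=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}.\tag{7}$$

The even powers of $V$ vanish on the off-diagonal blocks. By (i), the upper right block of $V^{(2t+1)}$ is $\sum_s\sigma_s^{2t+1}P_s$. By (ii), on $\Omega$ this equals
$$c_1\sqrt{k'}\,\tau^{2t+1}\sum_sw_sz_s^{2t}.$$
By Lemma B.1, this is $c_1\tau\sqrt{k'}$ for $t=0$ and zero for $1\le t\le L$. The copies of $\Omega$ in the two off-diagonal blocks are thus hidden, and they have total measure at least $1/16$. Provided that $|B|\le1/4$, Lemma C.1 gives
$$R_L^*(W)\ge c\,\tau^2k'.\tag{8}$$

### C.2 Proof of Theorem 4.1(a) and Proposition 6.1

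Use the step version. Let $k'$ be the power of two in $(k/8,k/4]$, and take $h=k'/k$. Since $L\le k/1280$, we have $8N\le k'$. Hence $B$ is a $k'$-grid kernel, and its mirror graphon is a $k$-block model.

Choose $\tau=c\min\{k^{-1/2},L^{-3/2}\}$. By (iii), $|B|\le1/4$ when $c$ is small enough. Then (8) gives $R_L^*(W)\ge c\min\{1,k/L^3\}$.

For Proposition 6.1, take $k=1280L^3$, so that the hidden value $c_1\tau\sqrt{k'}$ is bounded below by an absolute constant. The nonzero eigenvalues of $W$ are among $1/2$ and the numbers $\pm2h\sigma_s$. Therefore $m_W\le2N+1\le40L$. The remaining claims follow from Lemma C.1 and its proof. ∎

### C.3 Proof of Theorem 4.1(b)

Use the continuous version with $h=1/4$. Let $k'$ be the least power of two that is at least $L^{(2\alpha+3)/(2\alpha+1)}$, and let $\tau=c_2L^{-\alpha-3/2}$ for a small absolute constant $c_2$.

Grid functions vanish at their endpoints, so the pieces of $U$ join continuously. By (iii), $U$ is the sum of a continuous $4k'$-grid kernel bounded by $C\tau\sqrt{k'}$ and a continuous $32N$-grid kernel bounded by $C\tau N^{3/2}$.

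If a continuous $m$-grid kernel is bounded by $a$, then moving one argument by $\delta$ changes it by at most $\min\{2a,2am\delta\}\le2a(m\delta)^\alpha$. Hence both the supremum of $|U|$ and the Hölder constant of $U$ are at most
$$C\tau\big((k')^{\alpha+1/2}+N^{\alpha+3/2}\big)\le Cc_2.$$
For small $c_2$, the graphon $W$ is $\alpha$-Hölder and takes values in $[1/4,3/4]$. By (8),
$$R_L^*(W)\ge cL^{-(2\alpha+3)+(2\alpha+3)/(2\alpha+1)}=cL^{-\nu}.\qquad∎$$

### C.4 Proof of Theorem 4.1(c)

Apply Lemma B.1 with $2L+1$ in place of $L$, so that $N\le60L$. Use the step version of Proposition B.5 with $k=N^3$ and
$$b_s=c_1w_s/z_s^2,\qquad\sigma_s=\tau z_s^2,\qquad\tau=c_2N^{-3}.$$
Define
$$\Theta_s=\begin{pmatrix}P_sP_s^*&P_s\\P_s^*&P_s^*P_s\end{pmatrix},\qquad V=\sum_s\sigma_s\Theta_s.$$
By (i), the operators $\Theta_s/2$ are mutually orthogonal projections. Thus $V$ is positive semidefinite, and $V^{(t)}=2^{t-1}\sum_s\sigma_s^t\Theta_s$.

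A positive semidefinite step kernel is bounded by its largest diagonal value. By (iv), $|V|\le1/4$ when $c_2$ is small. The mirror graphon with $h=1/4$ is also positive semidefinite.

On $\Omega$, the upper right block of $V^{(t)}$ equals
$$2^{t-1}c_1N^{3/2}\tau^t\sum_sw_sz_s^{2(t-1)}.$$
This is $c_1c_2N^{-3/2}$ for $t=1$ and zero for $2\le t\le2L+2$. Lemma C.1 now gives $R_L^*(W)\ge cL^{-3}$. ∎

### C.5 Proof of Theorem 4.2(b)

Here it is enough to hide a single block. Take $k'$ and $h$ as in Section C.2. If the constant in the theorem is small, then $8N\le k'$.

Let $\chi_0=\sqrt{k'}\,\mathbf 1_{[0,1/k')}$. Let $\chi_1,\dots,\chi_N$ be $\sqrt{2N}$ times the indicators of $N$ equal intervals partitioning $[1/2,1)$. Use (6) with $\tau=\gamma/(2c_1k')$, and apply Lemma B.2 to $b$. Define every $P_s$ by (5), and define $B$ and $V$ by (7). These kernels satisfy property (i).

On the corner block $[0,1/k')^2$ we have $P_s=k'b_s$. The computation in Section C.1 shows that this block is hidden and that $B=\gamma/2$ on it.

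Since $\zeta\le\tau$, Lemma B.2 bounds $|B|$ outside the corner by
$$\max\big\{\tau\sqrt{2Nk'},\ 2N(2\tau\sqrt N+2\tau)\big\}\le C\gamma\Big(\sqrt{L/k}+L^{3/2}/k\Big).$$
This is at most $1/100$ when $L\le c\min\{k,(k/\gamma)^{2/3}\}$ and $c$ is small enough.

The mirror graphon is therefore a $k$-block model. By Lemma C.1, it has two blocks with the same profile and with probabilities $1/2\pm\gamma/2$. Every function of the profile gives them the same score. ∎

## D Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Fix $u,v\in\{i,j\}$ and $0\le a,b\le L$, and put $t=a+b+2$. Given $A$, the dot product $\langle y_u^a,y_v^b\rangle$ has mean $(A^t)_{uv}/(n-1)^{t-1}$. All such means lie in $[0,1]$, so the variance formula for products of Gaussians bounds the conditional variance by $2/d$.

Suppose that $u\ne v$ or $t\ge3$. All but a fraction $O(1/n)$ of the possible walks from $u$ to $v$ have distinct interior vertices outside $\{u,v\}$. Given $\omega_u,\omega_v$, each such walk is present with probability $W^{(t)}(\omega_u,\omega_v)$, and walks with disjoint interiors are independent. By Chebyshev's inequality, the normalized walk count converges to $W^{(t)}(\omega_u,\omega_v)$ in probability. If $u=v$ and $t=2$, it converges to the degree at $\omega_u$.

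Hence $\Gamma_{ij}-\Phi(\Pi_L(\omega_i,\omega_j))\to0$ in probability, for a fixed linear map $\Phi$.

Clipping $f_n$ to $[0,1]$ increases neither its error nor its Lipschitz constant. By exchangeability, replacing every $\Gamma_{ij}$ by its limit then changes the average error by $o_{\mathbb P}(1)$. The limits lie in a compact set, on which the $\Lambda$-Lipschitz functions with values in $[0,1]$ have finite uniform nets. The law of large numbers for U-statistics therefore holds uniformly over these functions. Each of them has population risk at least $R_L^*(W)$. ∎

*Proof of Proposition 5.2.* Let $X=A/(n\rho)$ and $M=(W(\omega_i,\omega_j)/n)_{i,j}$. Then $\operatorname{rank}M\le k$ and $\|M\|_F\le1$.

We use Theorem 5.2 of Lei and Rinaldo (2015): if the edges are independent with probabilities at most $\rho$, and $n\rho\ge\log n$, then $\|A-\mathbb EA\|_{\rm op}\le C\sqrt{n\rho}$ with probability at least $1-1/n$. Apply it conditionally on the latent features. The diagonal entries of $M$ are at most $1/n$, so on this event
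$$\|X-M\|_{\rm op}\le\eta:=C/\sqrt{n\rho},\qquad\|X\|_F^2\le(1+\sqrt n\,\eta)^2\le C/\rho.$$

Take $K=\lfloor(L+1)/4\rfloor$. Let $a$ be the larger of $(K+1)^{-1/2}$ and the $(K+1)$-st singular value of $X$, and apply Lemma A.1 to $X$. Weyl's inequality gives
$$L^{-3/2}\le\tau\le8L^{-3/2}+\eta.$$
Put $G=I-r(X)$. Expanding $G=\sum_{t=1}^{L+1}\beta_t(A/(n-1))^t$ defines the coefficients. By (1), the quantity to be bounded is at most
$$\mathbb E_Z\|GZZ^\top X-M\|_F^2\le\|GX-M\|_F^2+\frac2d\|G\|_F^2\|X\|_F^2.\tag{9}$$
Here we used $\mathbb E\,ZZ^\top=I$ and $\operatorname{Var}(u^\top ZZ^\top v)\le2\|u\|^2\|v\|^2/d$.

All but the $k$ largest eigenvalues of $X$ in modulus are bounded by $\eta$. Lemma A.1 therefore gives
$$\|G\|_F^2\le4k+n\eta^4/\tau^4.$$
Let $\Delta$ be the part of $GX$ belonging to those small eigenvalues. Then $\|\Delta\|_{\rm op}\le2\eta$ and $\|\Delta\|_F\le\sqrt n\,\eta^3/\tau^2$.

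Since $\|GX-X\|_{\rm op}\le\tau$, the matrix $GX-\Delta-M$ has operator norm at most $\tau+3\eta$. Its rank is at most $2k$, so
$$\|GX-M\|_F\le\sqrt{2k}\,(\tau+3\eta)+\sqrt n\,\eta^3/\tau^2.$$
Substituting these bounds into (9), and using $n\eta^4/\tau^4\le CL^6/(n\rho^2)$, completes the proof. ∎
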